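\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,multicol,float}
\floatstyle{ruled}
\newfloat{model}{thp}{lop}
\floatname{model}{Model}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\QCs}{QC$^\star$}

\begin{document}

\title{The Radius of Convergence of Bound Tightening for the\\ SDP, QC, and Convex Hull Relaxations of AC Power Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how wide the initial bounds may be before iterated bound tightening stops converging to a power flow solution. For lossless networks with $n$ buses and fixed voltage magnitudes, it answers the question up to constant factors. The largest safe phase angle bound is $\Theta(1/n)$ for the SDP relaxation with lifted nonlinear cuts. It is $\Theta(1/\log n)$ for the QC relaxation, alone or intersected with the former. Two more linear cuts per line raise it to $\Theta(1/\sqrt{\log n})$, and the exact convex hull of the voltage set achieves the same order. With these two cuts, bounds of $30^\circ$ are safe on every such network with at most 400{,}000 buses. The convergence guarantee is extended to variable injections, variable magnitudes, and lossy lines.
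\end{abstract}

\section*{Nomenclature}
\begin{multicols}{2}
\begin{description}
\item[$N,E$] - Buses and oriented lines, $n=|N|$
\item[$A$] - Line--bus incidence matrix
\item[$b$, $B$] - Line susceptances, $B=\diag(b)$
\item[$p$] - Active power injections
\item[$W=W^R+\ii W^I$] - Voltage products
\item[$\theta_e$] - Angle difference on line $e$
\item[$\theta^l_e,\theta^u_e$] - Its lower and upper bounds
\item[$\phi_e,\delta_e$] - Center and half-width of the bounds
\item[$L_e$] - Width of the bounds, $2\delta_e$
\item[$\gamma$] - Largest initial bound on $|\theta_e|$
\item[$\Pi$] - Transfer current matrix
\item[$|M|$] - Entrywise absolute value of $M$
\item[$\|x\|_E$] - The norm $(\sum_e b_ex_e^2)^{1/2}$
\item[$\osc$] - Maximum minus minimum over the relaxed set
\end{description}
\end{multicols}

\section{Introduction}

Strong convex relaxations of the AC power flow equations depend on variable bounds. Bound tightening \cite{cp15,caoBT} exploits this dependence. It minimizes and maximizes each variable over the relaxation, rebuilds the relaxation on the smaller box, and repeats. Coffrin, Hijazi, and Van Hentenryck \cite{chv} combined it with the Semidefinite Programming (SDP) relaxation \cite{bai}, the Quadratic Convex (QC) relaxation \cite{qc}, and their Lifted Nonlinear Cuts (LNC). They closed half of the test cases that were then open, and observed that neither QC nor LNC dominates the other as a way of strengthening the SDP. Bound tightening has since become a standard part of global methods for optimal power flow \cite{sundar,gopinath,acd}.

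The evidence for its effectiveness is empirical. The iteration has a limit, but that limit can be much larger than the true range of the variables. Moreover, every line contributes some relaxation error to every bound, so the method might be expected to fail on large networks. This suggests a question about the ingredients of \cite{chv}: \emph{from how far away does bound tightening find the solution, and which relaxation makes it do so?}

This paper studies the question through the \emph{radius of convergence}, the largest phase angle bound from which tightening isolates the power flow solution on all networks of a given size. The paper
\begin{enumerate}
\item determines the order of this radius for SDP+LNC, QC, and SDP+QC+LNC on lossless networks with fixed magnitudes, and shows that the radius of QC is exponentially larger than that of SDP+LNC;
\item identifies the sine envelope as the bottleneck of the hybrid model, and removes it with two linear cuts per line;
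\item proves that no convexification of the voltage set improves the resulting radius by more than a constant factor;
\item gives a convergence condition for networks with losses and variable magnitudes.
\end{enumerate}
The logarithmic guarantees rest on the localization of electrical flows \cite{srs,ggns}. The matching limits come from explicit networks.

Section \ref{sec:models} defines the models and states the main theorem. Section \ref{sec:conv} proves convergence, and Section \ref{sec:stall} constructs boxes that cannot be tightened. Section \ref{sec:ac} treats losses and variable magnitudes. Section \ref{sec:prev} relates the results to earlier work, and Section \ref{sec:conc} concludes.

\section{Power Flow Relaxations and Bound Tightening}
\label{sec:models}

A network is a connected graph $(N,E)$ with $n\ge2$ buses and susceptances $b_e>0$. For $e=(i,j)$, write $\theta_e=(A\theta)_e=\theta_i-\theta_j$ and $W_e=W_{ij}$. Until Section \ref{sec:ac}, lines are lossless, voltage magnitudes equal one, and reactive injections are free. This gives Model \ref{m:pf}, in which $\mathcal P$ is a compact convex set. The \emph{box} $\prod_e[\theta^l_e,\theta^u_e]$ is contained in $[-\gamma,\gamma]^E$, with $\gamma<\pi/2$. Bus angles are real numbers, as in the QC relaxation.

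\begin{model}[h]
\caption{The Lossless AC Power Flow Model.}
\label{m:pf}
\vspace{-0.3cm}
\begin{subequations}
\begin{align}
\textbf{variables: }&\theta\in\mathbb R^N,\quad W\in\mathbb C^{N\times N},\quad p\in\mathcal P\nonumber\\
\textbf{subject to: }&W_{ij}=\exp(\ii(\theta_i-\theta_j))\quad\forall i,j\in N\label{eq:volt}\\
&\theta^l_e\le\theta_e\le\theta^u_e\quad\forall e\in E\label{eq:box}\\
&p=A^TB\,(W^I_e)_{e\in E}\label{eq:bal}
\end{align}
\end{subequations}
\end{model}

For a given $p$ there is at most one solution, up to a common shift of the angles. Indeed, two solutions satisfy $\sum_eb_e(\theta_e-\theta'_e)(\sin\theta_e-\sin\theta'_e)=0$, and the sine is increasing on $[-\gamma,\gamma]$.

Constraints \eqref{eq:volt}--\eqref{eq:box} define the \emph{voltage set}. A \emph{relaxation} replaces this set by a closed convex superset that depends on the box, and keeps \eqref{eq:box}, \eqref{eq:bal}, and $p\in\mathcal P$. Its feasible points are called \emph{relaxed points}. The first three relaxations below are those of \cite{chv}, specialized to unit magnitudes.

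\paragraph*{The SDP+LNC Relaxation} requires $W\succeq0$, $W_{ii}=1$, and
\begin{equation}
W^R_e\cos\phi_e+W^I_e\sin\phi_e\ge\cos\delta_e\quad\forall e\in E,\label{eq:lnc}
\end{equation}
to which both lifted nonlinear cuts reduce. Together with $|W_e|\le1$, this says that $W_e$ lies in the convex hull of the arc $\{e^{\ii t}:\theta^l_e\le t\le\theta^u_e\}$. The linear phase angle constraints and the bounds on $W_e$ in \cite{chv} are therefore implied. This model has no angle variables, and $\theta_e$ stands for $\arg W_e$.

\paragraph*{The QC Relaxation} keeps the angle variables. Consider a line with bounds $[l,u]$, and set $x=\max(|l|,|u|)$. Let $\bar c$ and $\bar s$ be the secants of the cosine and the sine on $[l,u]$. The variables $(c,s)=(W^R_e,W^I_e)$ lie in the ranges of these two functions on $[l,u]$ and satisfy
\begin{subequations}
\begin{align}
&c^2+s^2\le1,\qquad\bar c(\theta_e)\le c\le1-\tfrac{1-\cos x}{x^2}\,\theta_e^2,\label{eq:cos}\\
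&|s-\theta_e\cos(x/2)|\le\sin(x/2)-(x/2)\cos(x/2),\label{eq:tan}\\
&s\ge\bar s(\theta_e)\ \text{ if }l\ge0,\qquad s\le\bar s(\theta_e)\ \text{ if }u\le0.\label{eq:sec}
\end{align}
\end{subequations}
The two lines in \eqref{eq:tan} are the tangents of the sine at $\pm x/2$. A line with $l=u$ is modeled exactly.

\paragraph*{The SDP+QC+LNC Relaxation} is the intersection of the previous two.

\paragraph*{The \QCs{} Relaxation} adds to QC the two supporting lines of the sine that are parallel to its secant. If $m$ is the slope of $\bar s$, these are
\begin{equation}
\min_{l\le t\le u}(\sin t-mt)\ \le\ s-m\theta_e\ \le\ \max_{l\le t\le u}(\sin t-mt).\label{eq:star}
\end{equation}
The extrema occur at an endpoint or at $\pm\arccos m$, so both cuts are explicit.

\paragraph*{The Convex Hull (CH) Relaxation} uses the convex hull of the voltage set of the whole network, in the variables $(\theta,W)$. It is contained in every other relaxation.

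\paragraph*{Bound Tightening}
One round replaces each interval $[\theta^l_e,\theta^u_e]$ by the range of $\theta_e$ over the relaxed points. No solution of Model \ref{m:pf} is lost, and the boxes are nested. Let $L^t$ be the vector of widths after $t$ rounds, and $L^\infty$ its limit. A box is \emph{fixed} if a round leaves it unchanged.

Call $\gamma$ \emph{safe for $n$} if $L^\infty=0$ for every network with at most $n$ buses, every singleton $\mathcal P=\{p\}$, and every initial box in $[-\gamma,\gamma]^E$ that contains a solution. The \emph{radius of convergence} of a relaxation is the supremum of the safe values.

\begin{theorem}\label{thm:main}
As $n\to\infty$, the radii of convergence are the following.
\begin{center}
\begin{tabular}{|l|c|}
\hline
Relaxation & Radius\\
\hline\hline
SDP+LNC & $\Theta(1/n)$\\ \hline
QC, SDP+QC+LNC & $\Theta(1/\log n)$\\ \hline
\QCs, CH, and every relaxation between them & $\Theta(1/\sqrt{\log n})$\\ \hline
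\end{tabular}
\end{center}
\end{theorem}

\noindent The proof occupies the next two sections.

\section{Convergence of Bound Tightening}
\label{sec:conv}

The argument has two parts. The envelopes limit the error on each line, and the network limits how these errors add up. We begin with the network.

\subsection{The Transfer Current Matrix}

Let $\Pi=\Pi(b)=B^{1/2}A(A^TBA)^+A^TB^{1/2}$ be the orthogonal projection onto the range of $B^{1/2}A$. It describes how line errors move the angles:
\begin{equation}
A^TB(A\psi+\xi)=0\quad\Longrightarrow\quad B^{1/2}A\psi=-\Pi B^{1/2}\xi.\label{eq:proj}
\end{equation}
Each bound may be attained at a different relaxed point, with different signs of the errors $\xi$. The relevant matrix is therefore $|\Pi|$.

\begin{theorem}[Localization \cite{ggns}]\label{thm:loc}
For every connected graph with $n$ nodes and positive weights, the spectral norm of $|\Pi|$ is at most $2\ln n$.
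\end{theorem}

\noindent Appendix \ref{app:loc} includes the short proof for completeness.

\subsection{The Sine Envelopes}

A relaxation has \emph{defect} $\kappa$ if, for every box in $[-\gamma,\gamma]^E$ and every line $e$, there is a slope $m_e\in[\cos\gamma,1]$ with
\[
\osc(W^I_e-m_e\theta_e)\le\kappa L_e.
\]
Adding constraints preserves this property.

\begin{lemma}\label{lem:defect}
\QCs{} has defect $(1-\cos\gamma)/4$. If $\gamma\le1$, QC has defect $\gamma/4$.
\end{lemma}
\begin{proof}
Consider a line with bounds $[l,u]$ and width $L>0$.

For \QCs, the function $k(t)=\sin t-mt$ takes equal values at $l$ and $u$, so its maximum exceeds its minimum by at most $\frac12\int_l^u|k'|$. The derivative $k'$ has mean zero and ranges in an interval of length at most $1-\cos\gamma$. The mean absolute deviation of a function is at most half its range. Hence the strip \eqref{eq:star} has height at most $(1-\cos\gamma)L/4$.

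For QC, suppose first that $l\le0\le u$. Then $x\le L$. Since $\sin y-y\cos y\le y^3/3$ for $y\ge0$, the strip \eqref{eq:tan} has height at most
\begin{equation}
x^3/12\le\gamma^2L/12.\label{eq:straddle}
\end{equation}
By symmetry, it remains to treat $0<l<u$. We show that $0\le s-\bar s(\theta_e)\le uL/4$. The first inequality is \eqref{eq:sec}.

On $[0,u]$, the tangent at $u/2$ exceeds the sine by at most $\frac u2(\frac u2)^2=u^3/8$. Applying this at $l$ and $u$ gives $s-\bar s\le u^3/8$, which suffices if $L\ge u^2/2$.

If $L<u^2/2$, then $l>u/2$. The point $(\bar c,\bar s)$ lies on a chord of angle $L$, and $c\ge\bar c>0$. Thus \eqref{eq:cos} gives
\[
s^2-\bar s^2\le1-\bar c^2-\bar s^2\le L^2/4.
\]
Since $s+\bar s\ge2\sin(u/2)\ge u/2$, we obtain $s-\bar s\le L^2/(2u)\le uL/4$.
\end{proof}

\subsection{The Contraction Theorem}

Let $L^*$ be the widths of the smallest box that contains all solutions of Model \ref{m:pf}. This box is the best possible outcome of bound tightening.

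\begin{theorem}\label{thm:contract}
Consider a relaxation with defect $\kappa$, and set $\chi=2\kappa\ln n/\cos\gamma$. Assume that every $p\in\mathcal P$ has a solution in the initial box.
\begin{enumerate}
\item If $\mathcal P$ is a singleton, then $\|L^{t+1}\|_E\le\chi\|L^t\|_E$.
\item In general, $\|L^{t+1}-L^*\|_E\le2\chi\|L^t\|_E$. If $\chi<1/2$, then
\[
\|L^\infty-L^*\|_E\le\frac{2\chi}{1-2\chi}\,\|L^*\|_E.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\Delta$ denote the difference between two relaxed points of round $t$ with the same injections. Then $\Delta W^I_e=m_e(\Delta\theta_e+\xi_e)$ with $|\xi_e|\le\kappa L^t_e/m_e$. Put $\tilde b_e=b_em_e$ and $\tilde B=\diag(\tilde b)$. By \eqref{eq:bal}, $A^T\tilde B(A\Delta\theta+\xi)=0$. Hence \eqref{eq:proj} gives $|\Delta\theta_e|\le\rho_e$, where
\[
\rho=\tilde B^{-1/2}\,|\Pi(\tilde b)|\,\tilde B^{1/2}\,(\kappa L^t_e/m_e)_{e\in E}.
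\]
The vector $\rho$ does not depend on the two points. Theorem \ref{thm:loc} and $m_e\ge\cos\gamma$ yield
\[
\|\rho\|_E\le\frac{\|\tilde B^{1/2}\rho\|_2}{\sqrt{\cos\gamma}}
\le\frac{2\kappa\ln n}{\sqrt{\cos\gamma}}\Big(\sum_e\frac{b_e}{m_e}(L^t_e)^2\Big)^{1/2}
\le\chi\|L^t\|_E.
\]
If $\mathcal P$ is a singleton, then $L^{t+1}\le\rho$, which proves the first claim.

In general, compare each relaxed point with the true solution for its injections, which is also a relaxed point. This gives $0\le L^{t+1}-L^*\le2\rho$. Finally, let $t\to\infty$ and use $\|L^\infty\|_E\le\|L^\infty-L^*\|_E+\|L^*\|_E$.
\end{proof}

\begin{corollary}\label{cor:safe}
For QC and all stronger relaxations, $\gamma=\min(1,1/\ln n)$ is safe. For \QCs{} and all stronger relaxations, $\gamma$ is safe whenever
\[
\tfrac12(\sec\gamma-1)\ln n<1.
\]
\end{corollary}

The last condition allows $\gamma=(2-o(1))/\sqrt{\ln n}$. At $\gamma=30^\circ$, it holds for all $n\le400{,}000$, whatever the topology and the susceptances.

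\subsection{Convergence without Angle Variables}

In SDP+LNC, the angle differences need not sum to zero around a cycle. The semidefinite constraint limits the discrepancy, but less and less so for distant lines. Let $\dist(e,e')$ be the least number of lines on a path from an end of $e$ to an end of $e'$.

\begin{lemma}\label{lem:far}
$\sum_{e,e'}\Pi_{ee'}^2\dist(e,e')^2\le4n^2$.
\end{lemma}
\begin{proof}
Fix a bus $k$. Let $d_k(e)$ be the distance from $k$ to the nearer end of $e$, and let $S_t$ be the set of buses at distance $t\ge1$ from $k$. Call $e$ inner if $d_k(e)<t$, and outer otherwise.

If $x$ is supported on inner lines, then $\Pi x=B^{1/2}A\psi$ for a potential $\psi$ that is harmonic at all buses beyond $S_t$. By the maximum principle, $\psi|_{S_t}$ determines $\Pi x$ on the outer lines. The outer--inner block of $\Pi$ thus has rank at most $|S_t|$ and spectral norm at most one. Its squared entries sum to at most $|S_t|$. Summing over $t$ gives
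\[
\sum_{e,e'}\Pi_{ee'}^2\,|d_k(e)-d_k(e')|\le2n.
\]
Let $d=\dist(e,e')$. The buses on a shortest path from $e$ to $e'$ show that
\[
\sum_k|d_k(e)-d_k(e')|\ge\sum_{j=0}^d|2j-d|\ge d^2/2.
\]
Summing the first inequality over $k$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:sdp}
For SDP+LNC, every $\gamma<1/(40n)$ is safe.
\end{theorem}
\begin{proof}
Let $\theta^*$ be the solution, $L$ the current widths, and $W$ a relaxed point. The matrix $Z_{ij}=W_{ij}\exp(-\ii(\theta^*_i-\theta^*_j))$ is the Gram matrix $\langle u_i,u_j\rangle$ of some unit vectors. For a line $e'=(i,j)$, the entry $Z_{e'}$ is in the convex hull of $\{e^{\ii t}:|t|\le L_{e'}\}$. Hence
\[
|\Im Z_{e'}|\le L_{e'},\qquad1-\Re Z_{e'}\le L_{e'}^2/2,\qquad\|u_i-u_j\|\le L_{e'}\le2\gamma.
\]
The flow deviations
\[
y_{e'}=W^I_{e'}-\sin\theta^*_{e'}=\cos\theta^*_{e'}\,\Im Z_{e'}-\sin\theta^*_{e'}\,(1-\Re Z_{e'})
\]
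satisfy $A^TBy=0$ and $|y_{e'}-\Im Z_{e'}|\le2\gamma L_{e'}$.

Fix a line $e=(a,a')$ and put $\psi_i=\Im\langle u_i,u_a\rangle$. Then $(A\psi)_e=\Im Z_e$, and for every $e'=(i,j)$,
\[
|\Im Z_{e'}-(A\psi)_{e'}|=|\Im\langle u_i-u_j,u_j-u_a\rangle|\le2\gamma(\dist(e,e')+2)L_{e'}.
\]
Applying \eqref{eq:proj} with $\xi=y-A\psi$ gives
\[
\sqrt{b_e}\,|\Im Z_e|\le2\gamma\sum_{e'}|\Pi_{ee'}|\,(\dist(e,e')+3)\sqrt{b_{e'}}\,L_{e'}.
\]
By Lemma \ref{lem:far} and $\|\Pi\|_F^2=n-1$, the matrix in this sum has Frobenius norm at most $2n+3\sqrt n\le5n$. Since $\Re Z_e\ge1/2$, we have $|\arg W_e-\theta^*_e|\le2|\Im Z_e|$. The new width is at most twice the largest such deviation. Therefore $\|L^{t+1}\|_E\le40\gamma n\|L^t\|_E$.
\end{proof}

\section{Boxes That Cannot Be Tightened}
\label{sec:stall}

This section shows that the three orders of Section \ref{sec:conv} are best possible. A box is fixed if each of its bounds is attained by some relaxed point, which we call a \emph{witness}. All witnesses below attain the bound in both $\theta_e$ and $\arg W_e$, so it does not matter which of the two is tightened.

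\subsection{An Illustrative Example}

The fixed boxes of SDP+LNC have a geometric source: a network of springs at rest on a sphere.

\begin{proposition}\label{prop:sphere}
Suppose the buses are placed at unit vectors $x_i\in\mathbb R^3$ such that $\sum_{j\sim i}b_{ij}x_j$ is parallel to $x_i$ for every $i$. Suppose also that the two ends of each line $e$ form an angle $\delta_e\in(0,\pi/2)$. Then, for $p=0$, the box $\prod_e[-\delta_e,\delta_e]$ is fixed for SDP+LNC.
\end{proposition}
\begin{proof}
Write $x_i=(X_i,Y_i,Z_i)$, and let $W$ be the Gram matrix of the vectors $(X_i+\ii Y_i,Z_i)\in\mathbb C^2$. Then $W^R_e=\cos\delta_e$, so \eqref{eq:lnc} holds. Moreover $W^I_{ij}=Y_iX_j-X_iY_j$, so the hypothesis gives $\sum_jb_{ij}W^I_{ij}=0$. Thus $W$ is a relaxed point, and the same is true after any rotation of the sphere. Rotating $e$ onto the equator, in either direction, gives $W_e=e^{\pm\ii\delta_e}$.
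\end{proof}

A ring of $n\ge5$ identical lines on the equator shows that $2\pi/n$ is not safe. In that example the witness is a loop flow, which would be a true solution if angles were taken modulo $2\pi$ \cite{korsak}. The next example shows that stalling also occurs without loop flows.

Let $k\ge3$ and $h=\pi/k$. Take the globe with $2k$ meridians and $k-1$ parallels, all spaced by $h$. Place buses at the crossings and at the poles, so that $n=2k(k-1)+2$. Lines along parallels have susceptance $1$. A line along a meridian, with midpoint at latitude $\beta$, has susceptance
\[
1+\frac{\cos2\beta}{2+2\cos h}.
\]
At a bus of latitude $\beta$, the two neighbors on its parallel contribute $(1-\cos h)\sin2\beta$ to the northward component of $\sum_jb_{ij}x_j$. The two neighbors on its meridian contribute
\[
\frac{\cos(2\beta+h)-\cos(2\beta-h)}{2+2\cos h}\,\sin h=-(1-\cos h)\sin2\beta.
\]
All other tangential components vanish by symmetry. Proposition \ref{prop:sphere} applies, with $\delta_e\le h$ on all lines and $\delta_e=h$ on the meridians. The relaxation grows with the box, so tightening from $[-h,h]^E$ never gets inside this fixed box. The network is planar and its faces have at most four lines. Since $4h<2\pi$, it has no loop flow.

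For $k=6$, this is a 62-bus network on which SDP+LNC never improves the $30^\circ$ bound of any meridian line. With QC, the boxes remain symmetric and \eqref{eq:straddle} applies. Theorem \ref{thm:contract} then gives $\chi<0.22$, so every round divides the norm of the widths by more than four.

\subsection{A Flow Pattern on the Torus}

The remaining examples use a square grid on a torus, with each edge replaced by a path of lines called a \emph{link}. Horizontal links obey the exact power flow equations, and vertical links make small errors. The next lemma arranges these errors so that they accumulate logarithmically at one link.

\begin{lemma}\label{lem:torus}
Let $T$ be an odd $K$-Lipschitz function on $[-h,h]$, and let $R\ge2$ be an integer. There is an $\varepsilon\le2h/\ln R$ such that the torus grid of side $4R+1$ carries a circulation $f$ and a potential $\vartheta$ with the following properties.
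\begin{enumerate}
\item On each horizontal edge, $|f|\le h$ and the potential drop equals $T(f)$.
\item On one horizontal edge, $f=h$.
\item On each vertical edge, $|f|\le2\varepsilon$ and the drop has magnitude at most $2K\varepsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\varepsilon=h/\sum_{j=0}^{R-1}(2j+1)^{-1}\le2h/\ln R$. On $\mathbb Z^2$, define
\[
G(x,y)=\sum_{j=\max(|x|,|y|)}^{R-1}\frac{\varepsilon}{2j+1},
\]
where an empty sum is zero. Then $0\le G\le G(0,0)=h$. For $0\le y<R$, rows $y$ and $y+1$ differ at $2y+1$ points, each time by $\varepsilon/(2y+1)$. By symmetry, any two adjacent rows, or columns, of $G$ differ by at most $\varepsilon$ in the $\ell^1$ norm. Put
\[
F(x,y)=G(x,y)-G(x-2R,y)-G(x,y-2R)+G(x-2R,y-2R).
\]
The four supports are separated by a zero row and a zero column. Hence adjacent rows, or columns, of $F$ differ by at most $2\varepsilon$ in $\ell^1$. All column sums of $F$ vanish. Since $T$ is odd, so do all row sums of $T(F)$.

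Give the edge from $(x,y)$ to $(x+1,y)$ the flow $F(x,y)$. Give the edge from $(x,y)$ to $(x,y+1)$ the flow
\[
-\sum_{y'\le y}\big(F(x,y')-F(x-1,y')\big),
\]
and set $\vartheta(x,y)=-\sum_{x'<x}T(F(x',y))$. The flow is conserved at every node, and the three properties follow from the bounds above. Finally, $\vartheta$ vanishes on and outside the boundary of $[-R,3R]^2$, and no edge outside this square carries flow. Joining its opposite sides by edges without flow gives the torus.
\end{proof}

The pattern can be translated, transposed, and negated. Consequently, any edge of the torus can be given the flow $h$ or $-h$. The nodes of the torus are called \emph{hubs} below, and all susceptances equal one.

\subsection{The Convex Hull}

\begin{theorem}\label{thm:hull}
For every $\gamma\in(0,1]$, there is a network with $\exp(O(\gamma^{-2}))$ buses and $p=0$ on which $[-\gamma,\gamma]^E$ is fixed for CH, and hence for every relaxation.
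\end{theorem}
\begin{proof}
Each link is a path of three lines. Apply Lemma \ref{lem:torus} with
\[
h=\sin\gamma,\qquad T(f)=3\arcsin f,\qquad K=6,\qquad R=\lceil\exp(1008/\gamma^2)\rceil.
\]
Then $\varepsilon\le\gamma^3/504$, and the network has $5(4R+1)^2$ buses. The witness is the average of three points of the voltage set. In all three, the hubs have angles $\vartheta$, and every line of a horizontal link with flow $f$ has angle difference $\arcsin f$.

Consider a vertical link with flow $f$ and drop $3t$, so that $|f|\le2\varepsilon$ and $|t|\le4\varepsilon$. In the three points, give its lines the three cyclic shifts of
\[
(t+2\xi,\ t-\xi,\ t-\xi),\qquad|\xi|\le\gamma/3.
\]
These angle differences lie in $[-\gamma,\gamma]$ and sum to $3t$. Each of the three lines has average flow
\[
\mu(t,\xi)=\tfrac13\big(\sin(t+2\xi)+2\sin(t-\xi)\big).
\]
This function is $1$-Lipschitz in $t$, and $\mu(0,\xi)=-\frac23\sin\xi\,(1-\cos\xi)$. At $\xi=\gamma/3$ we have $\sin\xi\ge0.98\,\xi$ and $1-\cos\xi\ge0.99\,\xi^2/2$, so
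\[
-\mu(0,\gamma/3)=\mu(0,-\gamma/3)\ge\gamma^3/84\ge6\varepsilon.
\]
Therefore $\mu(t,\gamma/3)\le f\le\mu(t,-\gamma/3)$, and some $\xi$ gives $\mu(t,\xi)=f$.

With this choice on every vertical link, the average flows form a circulation, so \eqref{eq:bal} holds with $p=0$. On the link with flow $h$, all three points have $\theta_e=\gamma$ on each line. The symmetries of the pattern supply witnesses for all other bounds.
\end{proof}

\subsection{The Hybrid Relaxation}

The tangent in \eqref{eq:tan} touches the sine at $x/2$, which may be far outside a narrow interval. On a loaded line, this allows errors of order $\gamma^3$ within an interval of width of order $\gamma^2$. The SDP constraint and the lifted nonlinear cuts do not repair this.

\begin{theorem}\label{thm:hybrid}
For every sufficiently small $\gamma>0$, there is a network with $\exp(O(1/\gamma))$ buses, an injection vector, and a box in $[-\gamma,\gamma]^E$ with positive widths that contains a solution and is fixed for both QC and SDP+QC+LNC.
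\end{theorem}
\begin{proof}
Asymptotic notation refers to $\gamma\to0$. Set
\[
\beta=\gamma/2,\quad h=\gamma^2,\quad k=\lceil\gamma^{-3}\rceil,\quad\lambda=\cos\frac{\pi}{2k},\quad\alpha(f)=\arcsin(\sin\beta+f).
\]
Note that $\lambda=1-O(\gamma^6)$.

\emph{The network.} Each link has $2k$ lines, all oriented toward its middle bus. The middle bus consumes $2\sin\beta$, each hub injects $4\sin\beta$, and the other injections are zero. The solution has $\theta_e=\beta$ on every line. Every line has the bounds
\[
l=\alpha(-h)=\beta-\gamma^2+O(\gamma^4),\qquad u=\alpha(h)=\beta+\gamma^2+O(\gamma^4).
\]
Say that a link from hub $a$ to hub $a'$ carries $f$ if $W^I_e=\sin\beta+f$ on its first half and $W^I_e=\sin\beta-f$ on its second half. Equation \eqref{eq:bal} holds whenever the values $f$ form a circulation.

An exact link carrying $f$ has drop $T(f)=k(\alpha(f)-\alpha(-f))$. This function is odd and $3k$-Lipschitz. Apply Lemma \ref{lem:torus} with $R=\lceil\exp(4000/\gamma)\rceil$, so that $\varepsilon\le\gamma^3/2000$. The number of buses is $O(kR^2)=\exp(O(1/\gamma))$. Give the hubs the angles $\vartheta$ and make the horizontal links exact. A link carrying $\pm h$ attains $u$ on one half and $l$ on the other. It remains to complete the witness on the vertical links.

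\emph{The vertical links.} Consider one with flow $f$ and drop $D$. Then $|D-T(f)|\le12k\varepsilon$. Hence there are $z,z'\in[0,12\varepsilon]$ such that the angle differences $\alpha(f)-z$ on the first half and $\alpha(-f)-z'$ on the second half produce the drop $D$. On each line, set $W_e=c+\ii s$, with $s=\sin\beta\pm f$ as required and $c=\sqrt{\lambda^2-s^2}$. Then $\theta_e$ and $\arg W_e$ both equal $\beta+O(\gamma^3)$, and
\[
0\le s-\sin\theta_e\le0.006\,\gamma^3,\qquad0\le\cos\theta_e-c\le0.006\,\gamma^4+O(\gamma^6).
\]
Thus $s$ has moved up, and $c$ down, from an exact point. Only two envelope constraints could be violated. The upper tangent in \eqref{eq:tan} exceeds $\sin\theta_e$ by at least
\[
\tfrac12\sin(u/2)\,(\theta_e-u/2)^2=(1+o(1))\,\gamma^3/128.
\]
The secant $\bar c(\theta_e)$ is below $\cos\theta_e$ by at least
\[
\tfrac12\cos\gamma\,(\theta_e-l)(u-\theta_e)=(1+o(1))\,\gamma^4/2.
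\]
Both constraints therefore hold. The left side of \eqref{eq:lnc} is $1-O(\gamma^6)$ and its right side is $1-(1+o(1))\gamma^4/2$, so the cut holds too. In particular, $c$ and $s$ lie in their prescribed ranges.

\emph{The semidefinite constraint.} We extend these entries to $W_{ij}=\mathbb E[U_i\overline{U_j}]$, for random complex numbers $U_i$ of modulus one. At the hubs and along horizontal links, take $U_i=e^{\ii\theta_i}$.

Number the buses of a vertical link $0,\dots,2k$, and write its prescribed entries as $W_{j,j+1}=\lambda e^{\ii\nu_j}$. Put $\nu=(\sum_j\nu_j-D)/(2k)$. The convex hull of the $2k$-th roots of unity contains the disc of radius $\lambda$. So there is a random root $\zeta$ with $\mathbb E\zeta=\lambda e^{\ii\nu}$. Define
\[
U_{j+1}=U_j\,e^{-\ii(\nu_j-\nu)}\,\overline\zeta.
\]
Then $\mathbb E[U_j\overline{U_{j+1}}]=\lambda e^{\ii\nu_j}$. Moreover $U_{2k}=U_0e^{-\ii D}$, which agrees with the value at the second hub. The resulting $W$ is positive semidefinite with unit diagonal, and the witness is complete.
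\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Theorem \ref{thm:sdp} and the ring example give the first row. Corollary \ref{cor:safe} with Theorem \ref{thm:hybrid} gives the second, and with Theorem \ref{thm:hull} the third.
\end{proof}

The constants in Theorems \ref{thm:hull} and \ref{thm:hybrid} are very large. These theorems establish the asymptotic orders and do not predict failures at practical sizes.

\section{Losses and Variable Voltage Magnitudes}
\label{sec:ac}

This section extends Theorem \ref{thm:contract} to lines with admittance $g_e-\ii b_e$, where $0\le g_e\le rb_e$. With $w_i=|V_i|^2$, the line flows are
\[
p_{ij}=g_e(w_i-W^R_{ij})+b_eW^I_{ij},\qquad q_{ij}=b_e(w_i-W^R_{ij})-g_eW^I_{ij}.
\]
Each magnitude $v_i$ now has bounds within $[1-\eta,1+\eta]$. These bounds have width $\ell_i$ and are tightened along with the angle bounds.

Let $N_v$ be the set of voltage-controlled buses, one of which is the slack bus. The \emph{controls} are $p_i$ at all buses but the slack, $q_i$ outside $N_v$, and $w_i$ on $N_v$. They range over a compact convex set $\mathcal Z$.

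In \QCs, the variables $c_e$ and $s_e$ lie in the ranges of the cosine and the sine on the current interval. They satisfy the envelopes above, including \eqref{eq:star}. As in \cite{chv}, they are linked to $W$ by
\[
w_i=\langle v_i^2\rangle,\quad\check v_e=\langle v_iv_j\rangle,\quad W^R_e=\langle\check v_ec_e\rangle,\quad W^I_e=\langle\check v_es_e\rangle.
\]
Here $\langle\cdot\rangle$ is the convex hull of the square or product over the interval bounds of its factors.

Two network constants are needed. Let $\deg_i=\sum_{e\ni i}b_e$ and $\|y\|_N^2=\sum_i\deg_iy_i^2$. Let $\sigma$ be the least number $\ge1$ such that
\[
\|y\|_N^2\le\sigma\|Ay\|_E^2\quad\text{whenever $y$ vanishes on $N_v$}.
\]
Define $\tau$ in the same way, with the slack bus in place of $N_v$. The constant $\sigma$ is bounded independently of $n$ if the random walk with weights $b$ reaches $N_v$ in bounded expected time from every bus.

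\begin{theorem}\label{thm:ac}
There is an absolute constant $C$ with the following property. Assume that every control in $\mathcal Z$ has an AC solution in the initial box, and that
\[
\chi=C\Big((\gamma+r+\sqrt\eta)\sqrt{\sigma\ln n}+\tau r(\gamma+\sqrt\eta)\Big)<1.
\]
Then, for \QCs{} and all stronger relaxations, both conclusions of Theorem \ref{thm:contract} hold with $\mathcal Z$ in place of $\mathcal P$, for the widths $(L,\ell)$ in the norm $\|L\|_E+\sqrt{\ln n/\sigma}\,\|\ell\|_N$.
\end{theorem}

\noindent Appendix \ref{app:ac} contains the proof. On lossless networks with bounded $\sigma$, the theorem allows angle bounds of order $1/\sqrt{\log n}$ and magnitude bounds of order $1/\log n$. The loss term involves $\tau$, which typically grows polynomially with $n$. We do not claim that this term is sharp.

\section{Connections to Previous Work}
\label{sec:prev}

The iteration studied here is that of \cite{cp15}. Later works strengthened the relaxation or added an objective cutoff \cite{sundar,gopinath}, or moved the computation offline \cite{acd}. We know of no earlier bound on its radius of convergence in terms of the network size.

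In general global optimization, Belotti et al.\ \cite{belotti} compute the limit of interval propagation on linear constraints. Caprara, Locatelli, and Monaci \cite{clm} identify a class of problems on which optimality-based reduction reaches its best possible limit, and show that this fails for a slightly larger class. Theorem \ref{thm:main} instead gives a quantitative threshold for a given family of relaxations.

Chen, Atamt\"urk, and Oren \cite{cao} proved that the lifted nonlinear cuts complete the convex hull of a single line in the $W$ space. Proposition \ref{prop:sphere} shows that intersecting these hulls with the SDP constraint can still leave every bound unchanged. Sine envelopes tighter than those of \cite{chv} are known, for example from \cite{narimani}, and we claim no novelty for \eqref{eq:star} as a cut. What is new is that it changes the order of the radius, and that no further cut on the voltage set can do so again.

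Controlling an interval iteration by the absolute value of an inverse is a classical idea \cite{neumaier}. Jafarpour and Bullo \cite{jb} used the maximum norm of a rescaled form of $\Pi$ in conditions for the existence of lossless power flows. That norm can be of order $n$, as on a ring with one weak line. The logarithmic guarantees here come from measuring the widths in $\|\cdot\|_E$ and applying localization. Schild, Rao, and Srivastava \cite{srs} proved localization with the bound $O(\log^2n)$, and Gurel-Gurevich, Nachmias, and Sachdeva \cite{ggns} obtained the optimal order. Lemma \ref{lem:torus} is a discrete, nonlinear variant of the classical function $xy\log(x^2+y^2)$, whose mixed derivative is unbounded although its Laplacian is bounded.

\section{Conclusion}
\label{sec:conc}

The QC constraints and the lifted nonlinear cuts are incomparable as ways of strengthening the SDP relaxation, but they are clearly ordered by their radius of convergence. On lossless networks with fixed magnitudes, the angle variables of QC raise this radius from order $1/n$ to order $1/\log n$. A better sine envelope raises it to order $1/\sqrt{\log n}$. Beyond that point, semidefinite constraints and even the exact convex hull can only improve the constant.

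The results have two main limitations. The guarantees assume that every admissible injection or control has a solution within the initial bounds, so they do not determine the limit when line limits bind, nor the further gain from an objective cutoff. Also, Theorem \ref{thm:hull} concerns convexifications of the voltage set. It does not apply to branching, or to higher-order relaxations that multiply the balance equations by other variables.

\appendix

\section{Proof of the Localization Bound}
\label{app:loc}

Theorem \ref{thm:loc}, and the heat kernel and entropy approach used here, are due to \cite{ggns}.

Since $|\Pi|$ is symmetric and nonnegative, it suffices to bound $x^T|\Pi|x$ for unit vectors $x$ with positive entries. The numbers $\mu_i=\frac12\sum_{e\ni i}x_e^2$ sum to one. Put
\[
M=\diag(\mu),\qquad\Lambda=A^TBA,\qquad H_t=\exp(-tM^{-1}\Lambda)M^{-1}.
\]
The matrix $H_t$ is symmetric and has positive entries for $t>0$. Moreover $H_{2t}=H_tMH_t$ and $\int_0^\infty AH_tA^T\,dt=A\Lambda^+A^T$. Writing $h^k_t$ for column $k$ of $H_t$, we obtain
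\[
x^T|\Pi|x\le2\int_0^\infty\sum_k\mu_k\Big(\sum_ex_e\sqrt{b_e}\,|(Ah^k_t)_e|\Big)^2dt.
\]
Fix $k$ and let $h=h^k_t$, so that $\sum_i\mu_ih_i=1$. The logarithmic mean is at most the arithmetic mean, which gives
\[
(h_i-h_j)^2\le\tfrac12(h_i+h_j)(h_i-h_j)(\ln h_i-\ln h_j).
\]
By the Cauchy--Schwarz inequality, the square in the integrand is at most
\[
\Big(\sum_i\mu_ih_i\Big)\sum_{e=(i,j)}b_e(h_i-h_j)(\ln h_i-\ln h_j)=-\frac{d}{dt}\sum_i\mu_ih_i\ln h_i.
\]
The last sum decreases from $\ln(1/\mu_k)$ at $t=0$ to zero as $t\to\infty$. Hence $x^T|\Pi|x\le2\sum_k\mu_k\ln(1/\mu_k)\le2\ln n$. \qed

\section{Proof of Theorem \ref{thm:ac}}
\label{app:ac}

The symbol $\lesssim$ hides absolute constants. Put $\omega=\gamma+r+\sqrt\eta$ and $\ell_e=\ell_i+\ell_j$. By taking $C$ large, we may assume that $\omega\le1/2$ and $X:=\omega\sqrt{\sigma\ln n}\le1$.

\paragraph*{Line Errors}
The variable $\langle xy\rangle$ differs from $xy$ by at most a quarter of the product of the two widths, and likewise for squares. The interval bounds and Lemma \ref{lem:defect} give
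\begin{align*}
&|s_e|\le\gamma,\quad\osc s_e\le L_e,\quad\osc(s_e-\theta_e)\lesssim\gamma^2L_e,\\
&|1-c_e|\le\gamma^2,\quad\osc c_e\le\gamma L_e,\quad|\check v_e-1|\lesssim\eta,\quad\osc\check v_e\lesssim\ell_e\lesssim\eta.
\end{align*}
Define $J_e=W^I_e-\theta_e$ and $H_e=(w_i+w_j)/2-W^R_e$. Then
\begin{align*}
J_e&=(s_e-\theta_e)+(\check v_e-1)s_e+O(\ell_eL_e),\\
H_e&=\tfrac12(v_i-v_j)^2+\check v_e(1-c_e)+O(\ell_e^2+\gamma\ell_eL_e).
\end{align*}
It follows that
\begin{gather*}
\osc J_e\lesssim(\gamma^2+\eta)L_e+\gamma\ell_e,\qquad\osc H_e\lesssim\gamma L_e+(\gamma^2+\eta)\ell_e,\\
\osc W^I_e\lesssim L_e+\gamma\ell_e.
\end{gather*}

\paragraph*{Network Operators}
Let $G_v$ and $G_0$ be the inverses of $A^TBA$ grounded at $N_v$ and at the slack bus, extended by zero. Both are entrywise nonnegative. In $\|\cdot\|_N$, the maps $G_v\diag(\deg)$ and $G_0\diag(\deg)$ have norms at most $\sigma$ and $\tau$. The maps
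\[
y\mapsto(y_i+y_j)_{(i,j)\in E}\qquad\text{and}\qquad x\mapsto\Big(\frac1{\deg_i}\sum_{e\ni i}b_ex_e\Big)_{i\in N}
\]
have norms at most $\sqrt2$ between $\|\cdot\|_N$ and $\|\cdot\|_E$.

\paragraph*{Active Power}
Let $\Delta$ be the difference between two relaxed points with the same controls. Since $w_i-W^R_e=(w_i-w_j)/2+H_e$, active balance away from the slack bus reads $A^TB(A\Delta\theta+\xi)+y=0$, where
\[
\xi_e=\Delta J_e+\frac{g_e}{2b_e}(A\Delta w)_e,\qquad y_i=\sum_{e\ni i}g_e\Delta H_e.
\]
Therefore $A\Delta\theta=-B^{-1/2}\Pi B^{1/2}\xi-AG_0y$. Here $|\xi_e|\lesssim\omega^2L_e+\omega\ell_e$. Taking absolute values entrywise and applying Theorem \ref{thm:loc}, we get $|\Delta\theta_e|\le\rho^\theta_e$ for a vector $\rho^\theta$ that is independent of the two points and satisfies
\[
\|\rho^\theta\|_E\lesssim\ln n\,\big(\omega^2\|L\|_E+\omega\|\ell\|_N\big)+\tau r\big(\gamma\|L\|_E+(\gamma^2+\eta)\|\ell\|_N\big).
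\]

\paragraph*{Reactive Power}
On $N_v$ we have $\Delta w=0$. Elsewhere, reactive balance gives
\[
\tfrac12|(A^TBA\Delta w)_i|\le\sum_{e\ni i}b_e\big(\osc H_e+r\osc W^I_e\big)\lesssim\sum_{e\ni i}b_e(\omega L_e+\omega^2\ell_e).
\]
Also $|\Delta v_i|\lesssim|\Delta w_i|+\eta\ell_i$. Applying $G_v$, we get $|\Delta v_i|\le\rho^v_i$ for a vector $\rho^v$ that is independent of the two points and satisfies
\[
\|\rho^v\|_N\lesssim\sigma\big(\omega\|L\|_E+\omega^2\|\ell\|_N\big).
\]

\paragraph*{The Combined Estimate}
Since $X\le1$, we have $\omega^2\ln n\le X$ and $\sigma\omega^2\lesssim X$. We also have $(\gamma^2+\eta)\sqrt{\sigma/\ln n}\lesssim\gamma+\sqrt\eta$. In the norm of the theorem, the two bounds therefore combine into
\[
\|(\rho^\theta,\rho^v)\|\lesssim\big(X+\tau r(\gamma+\sqrt\eta)\big)\,\|(L,\ell)\|.
\]
For large $C$, the right side, including its hidden constant, is at most $\chi\|(L,\ell)\|$. The final steps of the proof of Theorem \ref{thm:contract} now apply unchanged. \qed

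\begin{thebibliography}{99}
\bibitem{acd} X. An, C. Crozier, and S. S. Dey. Strengthening AC optimal power flow relaxation through offline bound tightening and linear approximations. arXiv:2610.32006, 2026.
\bibitem{bai} X. Bai, H. Wei, K. Fujisawa, and Y. Wang. Semidefinite programming for optimal power flow problems. \emph{Int. J. Electrical Power \& Energy Systems}, 30, 2008.
\bibitem{belotti} P. Belotti, S. Cafieri, J. Lee, and L. Liberti. Feasibility-based bounds tightening via fixed points. In \emph{COCOA}, 2010.
\bibitem{clm} A. Caprara, M. Locatelli, and M. Monaci. Theoretical and computational results about optimality-based domain reductions. \emph{Computational Optimization and Applications}, 64, 2016.
\bibitem{caoBT} C. Chen, A. Atamt\"urk, and S. S. Oren. Bound tightening for the alternating current optimal power flow problem. \emph{IEEE Trans. Power Systems}, 31, 2016.
\bibitem{cao} C. Chen, A. Atamt\"urk, and S. S. Oren. A spatial branch-and-cut method for nonconvex QCQP with bounded complex variables. \emph{Mathematical Programming}, 165, 2017.
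\bibitem{cp15} C. Coffrin, H. Hijazi, and P. Van Hentenryck. Strengthening convex relaxations with bound tightening for power network optimization. In \emph{Principles and Practice of Constraint Programming}, 2015.
\bibitem{chv} C. Coffrin, H. Hijazi, and P. Van Hentenryck. Strengthening the SDP relaxation of AC power flows with convex envelopes, bound tightening, and lifted nonlinear cuts. arXiv:1512.04644, 2015.
\bibitem{gopinath} S. Gopinath, H. Hijazi, T. Weisser, H. Nagarajan, M. Yetkin, K. Sundar, and R. Bent. Proving global optimality of ACOPF solutions. arXiv:1910.03716, 2019.
\bibitem{ggns} O. Gurel-Gurevich, A. Nachmias, and S. Sachdeva. A tight bound on localization of electrical flows. Preprint, 2026.
\bibitem{qc} H. Hijazi, C. Coffrin, and P. Van Hentenryck. Convex quadratic relaxations for mixed-integer nonlinear programs in power systems. \emph{Mathematical Programming Computation}, 9, 2017.
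\bibitem{jb} S. Jafarpour and F. Bullo. Synchronization of Kuramoto oscillators via cutset projections. \emph{IEEE Trans. Automatic Control}, 64, 2019.
\bibitem{korsak} A. J. Korsak. On the question of uniqueness of stable load-flow solutions. \emph{IEEE Trans. Power Apparatus and Systems}, 91, 1972.
\bibitem{narimani} M. R. Narimani, D. K. Molzahn, K. R. Davis, and M. L. Crow. Tightening QC relaxations of AC optimal power flow through improved linear convex envelopes. arXiv:2310.14463, 2023.
\bibitem{neumaier} A. Neumaier. \emph{Interval Methods for Systems of Equations}. Cambridge University Press, 1990.
\bibitem{srs} A. Schild, S. Rao, and N. Srivastava. Localization of electrical flows. In \emph{SODA}, 2018.
\bibitem{sundar} K. Sundar, H. Nagarajan, S. Misra, M. Lu, C. Coffrin, and R. Bent. Optimization-based bound tightening using a strengthened QC-relaxation of the optimal power flow problem. arXiv:1809.04565, 2018.
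\end{thebibliography}

\end{document}
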